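# The Optimal Latency-Redundancy Tradeoff in Write Priority Systems under Heavy Write Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replicated database sends every write to all servers, but has a choice of where to serve a read. We determine how much this choice can reduce latency in the memoryless primary-secondary model with preemptive write priority. The read arrival rate and the service rates are fixed, and the write load $1-\epsilon$ tends to one. Random routing leaves at least order $\epsilon^{-2}$ requests in the system at every redundancy. We prove that the minimum over all redundancies and dispatch policies is asymptotic to $\frac{\beta_1}{2\epsilon}\ln\frac1\epsilon$. Joining the shortest queue attains it, and attaining it requires $\epsilon^{-\beta_1+o(1)}$ servers. If reads may also be held back, moved or duplicated, the same law holds with a smaller constant $\beta_2$, attained by a central queue. Both constants are large deviation exponents of a Brownian motion staying above an independent Brownian path. We do not evaluate them exactly, but prove $2.65<\beta_1<3.42$ and $2.29<\beta_2<2.79$.

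## I. Introduction

Storage systems that must return recent data often give writes priority over reads. A server then answers a read only after clearing its pending writes, and under heavy write load this wait dominates the latency. Redundancy may help, since some replica may be nearly up to date. It also has a price, since a write has to wait for the slowest replica.

Ramanathan, Gautam, Srinivasan and Parag [1] quantified this tradeoff for reads routed uniformly at random. They noted that shortest-queue routing, or a variant, would be optimal if communication were free. We ask how far their tradeoff can be improved by any treatment of the reads.

The obstacle is that all replicas receive the same writes. After an unfavorable write history, very few replicas are nearly empty, and these few are quickly filled by the reads sent to them. We show that such rare shortages determine both the optimal latency and the optimal redundancy.

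### A. Related Work

The closest work is [1]. It computes the mean number of reads exactly under random routing, and treats the writes by the tandem queue approximation of [2]. The largest backlog in a fork-join queue is bounded in [3], and its many-server asymptotics are given in [4], [5]. Other order statistics are approximated in [6]. These fork-join results concern a single class of requests. In standard analyses of shortest-queue routing, such as [7], the servers have no common priority input.

Mallein and Miłoś [8] proved that the probability of staying above a frozen Brownian path has an almost sure decay exponent. We need the lower tail of this probability rather than its typical value. Like them, we use positive correlation and subadditivity. Our explicit bounds use Borell's inequality [9] and the Hermite polynomial method for square root boundaries, which goes back to Breiman and Shepp [10].

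### B. Main contribution

Let the write load $1-\epsilon$ tend to one with all other rates fixed. The index $d=1$ refers to policies that assign each read on arrival, and $d=2$ to unrestricted policies.

(i) We find the optimal tradeoff. There are absolute constants $\kappa_d$ and $\beta_d=1+1/\kappa_d$ such that, with $\epsilon^{-b}$ servers, the least mean number of requests is $\epsilon^{-2+\kappa_d(b-1)+o(1)}$ for $1<b<\beta_d$. For $b>\beta_d$ it is asymptotic to $\frac{b}{2\epsilon}\ln\frac1\epsilon$.

(ii) We prove the lower bounds for every policy in each class. We match them by non-asymptotic upper bounds for shortest-queue routing and for a central queue.

(iii) We prove $2.65<\beta_1\le2+\sqrt2$, $2.29<\beta_2\le(7+\sqrt{17})/4$ and $\beta_2<\beta_1$. Stability needs only order $\epsilon^{-1}$ servers, and the formula of [1] for random routing recommends order $\epsilon^{-2}$. Every asymptotically optimal design needs polynomially more.

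## II. System model

We use the write priority system of [1], with a primary server $0$ and secondary servers $1,\dots,n$.

### A. Arrival and execution of requests

Writes and reads arrive as independent Poisson processes with rates $\rho=1-\epsilon$ and $\lambda_r$. A write is served at the primary and then forked to all secondaries. Each server handles writes first come first served (FCFS), with preemptive priority over reads. Let $X_j(t)$ be the number of writes at server $j$.

Each server has a Poisson *write clock* of rate $1$ and a Poisson *read clock* of rate $\mu_r$, all independent. A ring of the write clock completes a write if one is present. A ring of the read clock is *usable* if $X_j=0$, and a usable ring can complete one read. The write queues start in stationarity, and initially there are no reads.

### B. Dispatch of read requests

*Class 1.* Each read is assigned on arrival to one of the $n+1$ servers and stays there. The choice may depend on the entire past and on independent randomness. Reads are served FCFS at each server. An example is *JSQ*, which picks a secondary with the fewest requests, counting both reads and writes.

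*Class 2.* At each usable ring, the policy may remove any one read from the system. It may know the future of all arrivals and clocks. This class contains class 1, and covers delayed assignment, migration, and duplication with cancellation. An example is the *central queue*, in which each write-free secondary takes one waiting read and returns it if preempted.

### C. Performance Metric

The mean number of writes is $\bar W_n=\mathbb E[X_0+\max_{j\ge1}X_j]$ under every policy. Let $\bar R$ be the long-run time average of the mean number of reads. Our lower bounds hold for the lower limit of this average, and our upper bounds for the upper limit. By Little's law, $\bar W_n+\bar R$ is proportional to the mean latency.

**Problem 1.** Let $\bar M_n^{(d)}$ be the infimum of $\bar W_n+\bar R$ over class $d$. Find $\min_n\bar M^{(d)}_n$ and the minimizing $n$ as $\epsilon\to0$, with $\lambda_r,\mu_r>0$ fixed.

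Put $\rho_r=\lambda_r/\mu_r$. The optimization in [1] assumes $\rho_r<\epsilon$, so that every $n$ is stable. We drop this assumption, since it fails in our limit. For each stable $n$, random routing gives [1, Theorem 4]
$$\bar R=\frac{(n+1)\rho_r}{(n+1)\epsilon-\rho_r}\Big(1+\frac{\mu_r\rho}{\epsilon}\Big)\ge\frac{\lambda_r\rho}{\epsilon^2}.\tag{1}$$

Throughout, we write
$$L=\ln\tfrac1\epsilon,\qquad \eta=1+\tfrac1{\mu_r},\qquad h(m)=\min\{m,\tfrac1\epsilon\},\qquad N_m=\#\{j\ge1:X_j<m\}.$$
Positive constants $c,C$ may depend on fixed parameters, but not on $\epsilon$, $n$ or $m$. A quantity is *negligible* if it is $O(\epsilon^k)$ for every $k$. We call $n$ *polynomial* if it is at most a fixed power of $1/\epsilon$.

## III. Background

### A. Known results

By Burke's theorem [11], the departures from the primary form a Poisson process of rate $\rho$, and their past is independent of the present value of $X_0$. Hence $X_0$ is independent of $(X_1,\dots,X_n)$. The latter vector has the representation
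$$X_j=\sup_{t\ge0}\,(A(t)-\Pi_j(t)),\tag{2}$$
where $A$ and the $\Pi_j$ are independent Poisson processes of rates $\rho$ and $1$. Also $P(X_j\ge m)=\rho^m$ for integers $m\ge0$. We use three further results.

*Strong approximation* [12]. A unit Poisson process $\Pi$ and a standard Brownian motion $B$ can be coupled so that, for $T\ge2$ and $y>0$,
$$P\Big(\sup_{t\le T}|\Pi(t)-t-B(t)|>C\ln T+y\Big)\le Ce^{-cy}.$$

*Reverse hypercontractivity* [9]. Write $\|Y\|_s=(\mathbb EY^s)^{1/s}$. Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. If $f\ge0$, $s<r<1$ and $\varrho^2\le(1-r)/(1-s)$, then $\|\mathbb E[f(G')\mid G]\|_s\ge\|f(G')\|_r$.

*Approximate subadditivity* [13]. If $a_i\ge0$ and $a_{i+j}\le a_i+a_j+C\ln(2+i+j)$ for all $i,j\ge1$, then $a_i/i$ converges.

### B. A single server

**Proposition 1.** Consider a server with Poisson write input of rate $\rho$ and $X(0)=x$. Let $\sigma$ be the time of its $m$th usable ring. Then $\mathbb E\sigma=(x+m/\mu_r)/\epsilon$, and for integers $y\ge1$,
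$$\mathbb E\int_0^\sigma\mathbf 1\{X<y\}\,dt\le\Big(\min\{x,y\}+\frac m{\mu_r}\Big)h(y),\qquad P\Big(\max_{t\le\sigma}X\ge y\Big)\le\frac{x+m/\mu_r}{y}.$$

*Proof.* During a first passage from $i$ to $i-1$, the queue spends mean time $\rho^{k-i}$ at each level $k\ge i$. The initial busy period consists of one such passage for each $1\le i\le x$. Afterwards, the queue spends mean time $m/\mu_r$ at zero before $\sigma$, and so starts $\rho m/\mu_r$ busy periods on average. This second phase therefore spends mean time $\rho^km/\mu_r$ at each level $k\ge0$. Summing over $k$, with $\sum_{k<y}\rho^k\le h(y)$, gives the first two claims.

The process $X+(\text{usable rings still needed})/\mu_r$ is nonnegative and has drift $-\epsilon$ until $\sigma$. The maximal inequality gives the last claim. ∎

### C. Brownian approximation of the write queues

Let $B_0,B_1,\dots$ be independent standard Brownian motions, and put $Z_j=\sup_{t\ge0}(B_0(t)-B_j(t)-t)$.

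**Proposition 2.** For polynomial $n$, there is a coupling under which, outside an event of negligible probability, every $1\le j\le n$ satisfies $|\epsilon X_j-Z_j|\le\epsilon L^2$, and the supremum defining $Z_j$ is attained in $[0,L^2]$. If also $n\to\infty$, then $\bar W_n\sim(\ln n)/(2\epsilon)$.

*Proof.* Apply strong approximation independently to each process in (2), and rescale. Outside a negligible event, for all $j$ and $t\le L^2$,
$$\big|\epsilon(A-\Pi_j)(t/\epsilon^2)-(\sqrt\rho\,B_0(t)-B_j(t)-t)\big|\le\epsilon L^2/2,\qquad |B_0(t)|\le L^2/2.$$
Since $1-\sqrt\rho\le\epsilon$, replacing $\sqrt\rho$ by $1$ costs at most another $\epsilon L^2/2$.

The processes $\rho^{-(A-\Pi_j)(t)/2}e^{(1-\sqrt\rho)^2t}$ and $e^{(B_0(t)-B_j(t)-t)/2+t/4}$ are mean one martingales. So each of the two paths reaches $[0,\infty)$ after scaled time $L^2$ with probability at most $e^{-L^2/4}$. A union bound proves the first claim.

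By Cauchy–Schwarz on the exceptional event, $\epsilon\,\mathbb E\max_{j\ge1}X_j=\mathbb E\max_jZ_j+o(1)$. It is known that $\mathbb E\max_jZ_j\sim\frac12\ln n$ [4], and we recall a short argument. The variable $\sup_t(B_1(t)-at)$ is exponential with rate $2a$. Let $H_n$ be the harmonic sum. Jensen's inequality in $B_0$ gives the lower bound $H_n/2$. Splitting the drift between $B_0$ and $B_j$ gives the upper bound $\frac1{2\delta}+\frac{H_n}{2(1-\delta)}$ for every $\delta\in(0,1)$. ∎

## IV. Shortage of nearly empty servers

A server with about $m$ writes can serve about $m$ reads in time $m^2$, while about $m^2$ reads arrive. This suggests that reads accumulate when $N_m$ falls below order $m$. We estimate the probability of this event here, and justify its role in Section V.

### A. The shortage exponents

Define $V_j(T)=\sup_{t\le T}(B_0(t)-B_j(t))$ and
$$p(x)=P(V_1(1)\le x\mid B_0),\qquad \ell_d(u)=\sup_{0<x\le1}x^d\,P\big(p(x)\le ux\big).$$

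**Theorem 3.** For $d\in\{1,2\}$ there is a constant $\kappa_d$ such that $\ell_d(u)=u^{\kappa_d+o(1)}$ as $u\to0$. Moreover,
$$\sqrt2-1\le\kappa_1<\frac1{1.65},\qquad\frac{\sqrt{17}-3}2\le\kappa_2<\frac1{1.29},\qquad\kappa_1<\kappa_2.$$

*Proof.* **(a) Existence.** For $s\ge0$, let $\varphi(s)$ be the supremum of those $r$ for which $\ell_d(e^{-r})\ge e^{r-s}$. Since $\ell_d(1)=1$, we have $0\le\varphi(s)\le s$. Take $r,r'\ge0$ admissible for $s,s'$. Choose $x,y\in(0,1]$ with
$$x^dP(p(x)\le xe^{-r})\ge\tfrac12e^{r-s},\qquad y^dP(p(y)\le ye^{-r'})\ge\tfrac12e^{r'-s'}.$$
Put $J=1+\sqrt{2\ln(e^{r+r'}/(xy))}$, so that $J\le C\sqrt{1+s+s'}$. Put $\tau=(y/J)^2$ and $z=x\sqrt\tau$.

Let $E_1$ be the event that $P(V_1(\tau)\le z\mid B_0)\le xe^{-r}$ and $B_0(\tau)\ge0$. Both conditions are increasing in the path $B_0$, and increasing events are positively correlated [8, Fact 2.1]. By scaling, $P(E_1)\ge\frac12P(p(x)\le xe^{-r})$. Let $E_2$ be the event $p(y)\le ye^{-r'}$ for the shifted path $B_0(\tau+\cdot)-B_0(\tau)$. It is independent of $E_1$.

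Suppose that $V_1(\tau+1)\le z$ and $B_0(\tau)\ge0$. Either $B_1(\tau)>(J-1)\sqrt\tau$, or the difference of the shifted paths stays at most $z+(J-1)\sqrt\tau\le y$ on $[0,1]$. Hence, on $E_1\cap E_2$,
$$P(V_1(\tau+1)\le z\mid B_0)\le e^{-(J-1)^2/2}+xe^{-r}\,ye^{-r'}=2xye^{-r-r'}.$$
The left side is distributed as $p(x')$, where $x'=z/\sqrt{1+\tau}\in[xy/(2J),1]$. Therefore
$$\ell_d(4Je^{-r-r'})\ge\frac{e^{r+r'-s-s'}}{32J^2}.$$
Thus $r+r'-\ln(32J^2)$ is admissible for $s+s'$, and
$$\varphi(s+s')\ge\varphi(s)+\varphi(s')-C\ln(2+s+s').$$
Approximate subadditivity of $s-\varphi(s)$, together with monotonicity of $\varphi$, shows that $\varphi(s)/s$ converges. Since $\varphi$ is the generalized inverse of the increasing function $r-\ln\ell_d(e^{-r})$, the exponent $\kappa_d$ exists in $[0,\infty]$.

**(b) Lower bounds.** The Brownian motions $B_0$ and $(B_0-B_1)/\sqrt2$ have correlation $1/\sqrt2$. For $q\in(0,1)$, apply reverse hypercontractivity with exponents $-q$ and $(1-q)/2$ to their normalized increments on a dyadic grid. Refining the grid and using monotone convergence gives
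$$\mathbb E\,p(x)^{-q}\le(\mathbb E\,p(x))^{-2q/(1-q)}.$$
The reflection principle gives $\mathbb E\,p(x)\ge cx$ for $x\le1$. By Markov's inequality,
$$x^dP(p(x)\le ux)\le Cu^qx^{\,d+q-2q/(1-q)}.\tag{3}$$
The power of $x$ vanishes when $q^2+(d+1)q=d$. The positive roots are the stated lower bounds.

**(c) Upper bounds.** Let $\mathcal H_k$ be the $k$th Hermite polynomial for the weight $e^{-z^2}$. Fix $a>0$ above its largest zero, and fix $v>0$. Put $T=x^{-2}$ and $\Lambda=\ln(1+T)$. Then $p^*=P(V_1(T)\le1\mid B_0)$ is distributed as $p(x)$. The variable $G=\int_0^T(1+t)^{-1/2}dB_0(t)$ is centered Gaussian with variance $\Lambda$.

Under the measure $Q$ with density $e^{aG-a^2\Lambda/2}$, we have $B_0(t)=\tilde B(t)+2a(\sqrt{1+t}-1)$, where $\tilde B$ is a Brownian motion. Put $D=1+2a+B_1-\tilde B$. The event $V_1(T)\le1$ says that $D(t)\ge2a\sqrt{1+t}$ on $[0,T]$. The process
$$(1+t)^{k/2}\,\mathcal H_k\Big(\frac{D(t)}{2\sqrt{1+t}}\Big)$$
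is a $Q$-martingale. Until this boundary is crossed, it is at least $(1+t)^{k/2}\mathcal H_k(a)>0$. Optional stopping gives $Q(V_1(T)\le1)\le Ce^{-k\Lambda/2}$.

Let $F=\{G\ge v\Lambda\}$. As $x\to0$, we have $P(F)=x^{v^2+o(1)}$ and
$$\mathbb E[p^*;F]\le e^{a^2\Lambda/2-av\Lambda}\,Q(V_1(T)\le1)\le Cx^{k+2av-a^2}.$$
By Markov's inequality, $p^*\le x^{k-(a-v)^2+o(1)}$ with probability at least $P(F)/2$. Consequently
$$\frac1{\kappa_d}\ge\frac{k-1-(a-v)^2}{d+v^2}$$
whenever the numerator is positive.

The largest zeros of $\mathcal H_9$ and $\mathcal H_{16}$ are $3.19099\ldots$ and $4.68873\ldots$ [14, Table 25.10]. The choice $(k,a,v)=(9,\,3.191,\,1.2)$ gives $1/\kappa_1>1.65$. The choice $(16,\,4.69,\,2)$ gives $1/\kappa_2>1.29$.

**(d) Strict order.** By (3) with $q=2/3$, the quantity $x^2P(p(x)\le ux)$ is at most $Cu^{2/3}x^{-4/3}$. It is also at most $x\,\ell_1(u)$. The geometric mean with weights $3/7$ and $4/7$ gives $\kappa_2\ge(2+4\kappa_1)/7$. This exceeds $\kappa_1$ because $\kappa_1<2/3$. ∎

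### B. Write-free servers

Proposition 2 does not resolve backlogs below $L^2$, so we treat these directly. In (2), let $\pi=P(X_1=0\mid A)$.

**Proposition 4.** For every $q\in(0,1)$, $\ \mathbb E\,\pi^{-q}\le C_q\,\epsilon^{-2q/(1-q)}$.

*Proof.* Let $a_i$ and $s_i$ be the successive gaps of $A$ and $\Pi_1$, and put $D_k=\sum_{i\le k}(a_i-s_i)$. Then $X_1=0$ exactly when $D_k\ge0$ for all $k$.

For $r>1$, put $f(r)=\rho(r^q-1)/q$ and $g(r)=r-1-f(r)>0$. The integral of $1/(rg(r))$ converges at infinity and diverges at one. So the equation $r'=-rg(r)$ has a solution on $(0,\infty)$ that decreases from $\infty$ to $1$. Define
$$\Psi(x)=\exp\Big(-\int_1^{r(x)}\frac{f(z)}{z\,g(z)}\,dz\Big),\qquad\chi(x)=\frac{\Psi(x)}{r(x)}.$$
Then $\Psi'/\Psi=f(r)$. It follows that $\chi'+\chi=\Psi$ and $(\Psi^{-q})'=\rho(\Psi^{-q}-\chi^{-q})$. Integrating, with $\chi(0)=0$ and $\Psi(\infty)=1$, gives
$$\chi(x)=\mathbb E[\Psi(x-s_1);\,s_1\le x],\qquad\Psi(x)=\|\chi(x+a_1)\|_{-q}.\tag{4}$$

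Let $\psi_k(x)=\mathbb E[\Psi(x+D_k)\mathbf 1\{x+D_i\ge0\text{ for all }i\le k\}\mid A]$. We claim that $\|\psi_k(x)\|_{-q}\ge\Psi(x)$ for $x\ge0$. This is an equality for $k=0$. For the inductive step, write
$$\psi_{k+1}(x)=\int_0^{x+a_1}\tilde\psi_k(x+a_1-s)e^{-s}ds,$$
where $\tilde\psi_k$ is a copy of $\psi_k$ independent of $a_1$. The reverse Minkowski inequality and (4) give $\mathbb E[\psi_{k+1}(x)^{-q}\mid a_1]\le\chi(x+a_1)^{-q}$. The second identity in (4) completes the step.

Since $D_k\to\infty$, we have $\psi_k(0)\to\pi$ almost surely. Fatou's lemma gives $\mathbb E\,\pi^{-q}\le\Psi(0)^{-q}$.

It remains to bound $\Psi(0)$. We have $f(z)\le z-1$ and $g(z)\ge\epsilon(z-1)$. Taylor's theorem also gives $g(z)\ge\frac{1-q}2(z-1)^2z^{-2}$. So the integrand defining $\Psi$ is at most $1/\epsilon$ on $(1,1+\epsilon]$, and at most $\frac{2z}{(1-q)(z-1)}$ on $[1+\epsilon,2]$. On $[2,\infty)$ it is at most $C_qz^{q-2}$. Hence $-\ln\Psi(0)\le\frac{2L}{1-q}+C_q$. ∎

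### C. Shortage in the original system

Fix $K=320\lambda_r\eta^2$ and define
$$S_d=\sum_{m\in\{1,2,4,\dots\}}m^d\,P\big(N_m<Kh(m)\big).$$

**Proposition 5.** Fix $b>1$. Let $n=\lfloor\epsilon^{-b}\rfloor$ and $u=1/(n\epsilon)$.

(a) We have $S_d\le\epsilon^{-d}u^{\kappa_d+o(1)}+CL^{2d}$. If $b>2$, the last term can be replaced by $o(1)$.

(b) If $\kappa_d(b-1)<1$, then for small $\epsilon$ some real $m\in[L^3,1/\epsilon]$ satisfies $m^dP(N_m\le m/L^5)\ge\epsilon^{-d}u^{\kappa_d+o(1)}$.

*Proof.* **(a)** We split the sum into three ranges.

For $m>L^2/\epsilon$, we have $P(N_m<Kh(m))\le P(N_m<n)\le n\rho^m$. These terms have a negligible sum.

For $2L^2<m\le L^2/\epsilon$, put $x=\min\{1,\epsilon m/(2L)\}$. Outside a negligible event, Proposition 2 gives $N_m\ge\#\{j:V_j(L^2)\le Lx\}$. Given $B_0$, this count is binomial, with a success probability distributed as $p(x)$. If its conditional mean is at least $2Kh(m)$, it falls below $Kh(m)$ with probability at most $e^{-Kh(m)/4}$, which is negligible. Since $h(m)\le2Lx/\epsilon$ and $m\le L^2x/\epsilon$, up to a negligible error we get
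$$m^dP(N_m<Kh(m))\le m^dP(p(x)\le4KLux)\le(L^2/\epsilon)^d\,\ell_d(4KLu).$$
There are $O(L)$ such terms, and Theorem 3 applies.

The terms with $m\le2L^2$ total at most $CL^{2d}P(N_1<2KL^2)$. Given $A$, the count $N_1$ is binomial with parameters $n$ and $\pi$. By the same Chernoff bound and Proposition 4, up to a negligible error,
$$P(N_1<2KL^2)\le P(\pi\le4KL^2/n)\le C\big(L^2\epsilon^{\,b-2/(1-q)}\big)^q.$$
If $b>2$, a small fixed $q$ makes this at most a positive power of $\epsilon$.

**(b)** Put $u'=u/(8L^5)$. Choose $x\le1$ with $x^dP(p(x)\le u'x)\ge\ell_d(u')/2$, and put $m=x/(2\epsilon)$. Since $x\ge\epsilon^{\kappa_d(b-1)+o(1)}$, we have $L^3\le m\le1/\epsilon$.

Let $\tilde p$ be $p(x)$ evaluated on the path $B_0(t)-t$. The Cameron–Martin formula and Hölder's inequality give, for every $\delta>0$,
$$P(\tilde p\le u'x)\ge c_\delta\,P(p(x)\le u'x)^{1+\delta}.$$
Outside a negligible event, $N_m\le\#\{j:Z_j\le x\}$. Given $B_0$, the latter count has mean at most $n\tilde p$. When $\tilde p\le u'x$, this mean is at most $m/(4L^5)$, so the count is at most $m/L^5$ with probability at least $3/4$. Since $\delta$ is arbitrary, Theorem 3 gives the claim. ∎

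## V. Write priority system

### A. Lower bound

**Theorem 6.** Let $n$ be polynomial, $\epsilon$ sufficiently small, and $L^3\le m\le1/\epsilon$. Every policy of class $d$ satisfies
$$\bar R\ge c\,\epsilon^{d-2}L^{-4}\,m^d\,P(N_m\le m/L^5).$$

*Proof.* Put $t=m^2/L^4$. Let $\Delta$ be a Poisson process of rate at least $\rho$ minus an independent one of rate $1$. With $\theta=L^2/m$, the process $\exp(-\theta\Delta(s)-(\epsilon\theta+2\theta^2)s)$ is a supermartingale. Hence
$$P\Big(\inf_{s\le t}\Delta(s)\le-m/2\Big)\le e^{3-L^2/2}.\tag{5}$$

Divide time into windows of length $t$. Consider the event that a window starts with $X_0\ge1/\epsilon$ and $N_m\le m/L^5$. By Burke's theorem, its probability is at least $\frac18P(N_m\le m/L^5)$. Call the secondaries counted by $N_m$ at the start *low*. Given this event, the following all hold with probability $1-o(1)$.

1. The primary keeps at least $1/(2\epsilon)$ writes throughout the window, and every secondary that is not low keeps at least $m/2$. This follows from (5) and a union bound, because a nonempty primary forwards writes at rate $1$.
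2. The low servers have at most $\lambda_rt/4$ usable rings in total. Indeed, a queue with input and service rates $1$ has the most idle time when it starts empty. Its mean idle time is then $\mathbb EX(t)\le(\mathbb EX(t)^2)^{1/2}\le\sqrt{2t}$. So the mean number of usable rings at low servers, before the primary empties, is at most $\mu_r\sqrt{2t}\,m/L^5=o(t)$.
3. At least $3\lambda_rt/4$ reads arrive in the window.

On these events, at least $\lambda_rt/2$ of the window's reads are still present at its end, whatever the policy. The same argument applies to a window starting at any time, which proves the case $d=2$.

Now let $d=1$. The *rank* of a read is its position among the reads at its server. At most $m\cdot m/L^5=o(t)$ reads have rank at most $m$ at a low server. So at least $\lambda_rt/4$ of the window's reads end the window with
$$w:=X_j+\text{rank}/\mu_r\ge cm,$$
where $j$ is the server holding the read.

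Fix such a read, restart time at the end of the window, and put $T=\epsilon^{-2}L^{-4}$. By (5) with $m=1/\epsilon$, the primary empties before $T$ with negligible probability. At a negligible cost, we may therefore feed the secondaries from every ring of the primary's write clock. Then $w$ has drift $0$ or $-\epsilon$, and bounded jump sizes and rates, until it reaches zero at the read's departure time $\sigma$.

Put $s=\mathbb E[\sigma\wedge T]$. We have $P(\sigma>T)\le s/T$ and $\mathbb E\,w(\sigma\wedge T)^2\le w(0)^2+Cs$. Optional stopping and Cauchy–Schwarz give
$$w(0)\le\epsilon s+\sqrt{\frac sT\big(w(0)^2+Cs\big)}.$$
Thus either $s\ge T/4$ or $s\ge c\,w(0)\sqrt T$. In both cases $s\ge cm/(\epsilon L^4)$.

The reads of each window therefore spend expected total time at least
$$c\,t\,P(N_m\le m/L^5)\,\frac{m}{\epsilon L^4}$$
in the system during the following $T$ time units. Different windows contribute different reads. Summing over windows proves the case $d=1$. ∎

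### B. Upper bounds

The next two bounds are non-asymptotic. Each proof shows that, unless there is a shortage, congestion at one scale is much less likely than congestion at the scale below.

**Theorem 7.** Under JSQ, $\ \bar R\le\lambda_r\eta\,(6S_1+5)/\epsilon$.

*Proof.* JSQ ignores the primary, so by Burke's theorem we may treat the secondaries as fed by a Poisson stream of rate $\rho$. Let $U$ be the smallest number of requests at a secondary. Fix a finite horizon, and let $\bar P$ and $\bar{\mathbb E}$ include averaging over time up to it. Then $\bar{\mathbb E}U<\infty$.

For an integer $m\ge1$, let $Y_m$ count the reads that have rank in $(m,2m]$ at a server with fewer than $m$ writes. Ranks never increase, so a read can be counted only if it found $U\ge m$ on arrival. Once its rank is at most $2m$, it leaves this range within $m$ usable rings. By Proposition 1, it is counted for mean time at most $\eta mh(m)$. Since read arrivals are Poisson,
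$$\bar{\mathbb E}\,Y_m\le\lambda_r\eta\,m\,h(m)\,\bar P(U\ge m).$$

If $U\ge3m$, every server with fewer than $m$ writes holds more than $2m$ reads, so $Y_m=mN_m$. As $2\lambda_r\eta/K\le1/6$, Markov's inequality gives
$$\bar P(U\ge3m)\le P\big(N_m<Kh(m)/2\big)+\tfrac16\bar P(U\ge m).$$

For a power of two $k$ and $k\le m<2k$, the first term on the right is at most $P(N_k<Kh(k))$. Summing over $m\ge1$ gives $(\bar{\mathbb E}U-2)/3\le S_1+\bar{\mathbb E}U/6$, that is, $\bar{\mathbb E}U\le6S_1+4$.

By Proposition 1, an arriving read has conditional mean sojourn time at most $\eta(U+1)/\epsilon$. Summing over the arrivals up to the horizon proves the bound. ∎

**Theorem 8.** If $n\ge K/\epsilon$, the central queue satisfies $\bar R\le C(1+S_2)$.

*Proof.* We again ignore the primary. The number $R$ of reads increases at rate $\lambda_r$ and decreases at rate $\mu_r\min\{R,N_1\}$. Above level $n$, the service rate has mean $\mu_rn\epsilon>\lambda_r$. So a stationary version exists by Loynes' construction [15]. It dominates the version started without reads, and we work with it.

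Let $m$ be a power of two. Put $k=\lceil Kh(m)\rceil$, $r_m=km$ and $t=20\eta^2mh(m)$. Consider a server starting with fewer than $m$ writes, and apply Proposition 1 with $y=\lceil4\eta m\rceil$. Before its $m$th usable ring, the server reaches level $y$ with probability at most $1/4$. It spends more than time $t$ below $y$ with probability at most $1/4$. So it has $m$ usable rings by time $t$ with probability at least $1/2$.

Suppose that $R\ge2r_m$ and $N_m\ge k$ at time zero. Mark $k$ of the servers counted by $N_m$. The law of $R$ does not depend on which write-free servers are used, so we may give preference to the marked ones. While $R>r_m\ge k$, each usable ring at a marked server completes a read. The first $r_m$ departures all occur from states above $r_m$. Hence the mean number of departures from such states during $[0,t]$ is at least $km/2$.

In stationarity, departures from states above $r_m$ occur at rate $\lambda_rP(R\ge r_m)$, by level crossing. Since $2\lambda_rt/(km)\le1/8$, we obtain
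$$P(R\ge2r_m)\le P(N_m<Kh(m))+\tfrac18P(R\ge r_m).$$

Now $2r_m\le r_{2m}\le4r_m$ and $r_m\le(K+1)m^2$. So $a_m=r_mP(R\ge r_m)$ satisfies
$$a_{2m}\le Cm^2P(N_m<Kh(m))+a_m/2.$$
Iterating gives $\sum_ma_m\le2r_1+CS_2$, where the sum is over powers of two. Finally, $\mathbb ER\le r_1+4\sum_ma_m$. ∎

### C. Optimal number of servers

**Theorem 9.** Fix $\lambda_r,\mu_r>0$ and $d\in\{1,2\}$, and put $\beta_d=1+1/\kappa_d$. For fixed $b>1$ and $n=\lfloor\epsilon^{-b}\rfloor$, as $\epsilon\to0$,
$$\bar M^{(d)}_n=\begin{cases}\epsilon^{-2+\kappa_d(b-1)+o(1)},&b<\beta_d,\\[4pt](1+o(1))\,\dfrac b{2\epsilon}\ln\dfrac1\epsilon,&b>\beta_d.\end{cases}$$
JSQ attains these values for $d=1$, and the central queue attains them for $d=2$. Moreover,
$$\min_n\bar M_n^{(d)}\sim\frac{\beta_d}{2\epsilon}\ln\frac1\epsilon,$$
and every choice of $n$ that attains this asymptotically satisfies $n=\epsilon^{-\beta_d+o(1)}$.

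*Proof.* Suppose first that $b<\beta_d$. Theorem 6 and Proposition 5(b) give $\bar R\ge\epsilon^{-2+\kappa_d(b-1)+o(1)}$ for every policy of class $d$. Since $N_m$ increases with $n$, the same bound holds for every smaller number of servers. It exceeds $1/\epsilon$ by a fixed power of $1/\epsilon$.

Theorems 7 and 8 give $\bar R\le C\epsilon^{d-2}(1+S_d)$ for the two named policies. By Proposition 5(a), this matches the lower bound. The writes contribute only $O(L/\epsilon)$.

Suppose next that $b>\beta_d$. Then $b>2$ by Theorem 3, so the same upper bounds give $\bar R=O(1/\epsilon)$. Under every policy, Proposition 2 gives $\bar W_n\sim bL/(2\epsilon)$. This proves the second case.

Finally, fix $1<b_-<\beta_d<b_+$. Every $n\le\epsilon^{-b_-}$ has a cost polynomially larger than $L/\epsilon$. Since $\bar W_n$ increases with $n$, every $n\ge\epsilon^{-b_\pm}$ has cost at least $(1-o(1))b_\pm L/(2\epsilon)$. The choice $n=\lfloor\epsilon^{-b_+}\rfloor$ has cost $(1+o(1))b_+L/(2\epsilon)$. Letting $b_\pm\to\beta_d$ proves the remaining claims. ∎

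*Remark 1.* By (1), the best dispatch policy improves on the best randomly routed system by a factor of order $1/(\epsilon\ln\frac1\epsilon)$. Unrestricted policies gain only the further constant factor $\beta_1/\beta_2$, which lies strictly between $1$ and $3/2$.

*Remark 2.* The large redundancy is caused by the common write stream. The proof of Theorem 7 also applies when the secondaries receive independent Poisson streams of rate $\rho$. Then $N_m$ is binomial with mean at least $n\epsilon h(m)/2$. For $n=\lceil4K/\epsilon\rceil$, the Chernoff bound and the tail bound $n\rho^m$ give $S_1=O(1)$, and hence $\bar R=O(1/\epsilon)$. With common writes, a class 1 policy needs more than $\epsilon^{-2.65}$ servers to achieve this.

**Design principle:** Under heavy write load, redundancy should be chosen for the rare periods in which too few replicas are nearly up to date. Treating the write queues as independent underestimates the required redundancy by a polynomial factor.

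## VI. Conclusion and Future Directions

We determined the optimal latency-redundancy tradeoff of the memoryless write priority system, in the limit where the write load tends to one and the other rates are fixed. State-aware handling of reads lowers the mean number of requests from order $\epsilon^{-2}$ to order $\epsilon^{-1}\ln\frac1\epsilon$, and no treatment of the reads does better. Reaching this order requires more than $\epsilon^{-2.29}$ servers under every policy.

The exact values of $\beta_1$ and $\beta_2$ remain open. Our results do not locate the optimum at moderate loads. It would also be useful to study general service distributions, and dispatchers that can query only a few servers.
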